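# A Short Proof of Consistency for Label-Smoothing-Free Learning to Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to defer (L2D) lets a classifier pass an input to an expert at a cost. Liu et al. (2024) proposed a label-smoothing-free surrogate for this task and proved it consistent for three base losses. Their proof solves one auxiliary problem per class and compares the optimal values through logarithmic inequalities. In this paper, we prove the same theorem without evaluating any optimal value. We first show that the three base losses are instances of one formula. Consistency then follows by exchanging two scores and setting one gradient to zero, with ties allowed and no added assumption on the distribution. We further give short, self-contained proofs of the two accompanying regret transfer bounds.

## 1 Introduction

In learning to defer (L2D) (Madras et al., 2018), a model either predicts a label or consults an expert. The system loss is discontinuous, so training uses a surrogate, and the basic requirement on a surrogate is *consistency*: its minimizers should make Bayes optimal decisions. Consistent surrogates have been built from cross-entropy (CE; Mozannar and Sontag, 2020), one-versus-all losses (OvA; Verma and Nalisnick, 2022), and an asymmetric softmax (ASM; Cao et al., 2023). All three fit the framework of Charusaie et al. (2022).

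Narasimhan et al. (2022) found that a positive consultation cost introduces label smoothing into such surrogates and leads to underfitting. Liu et al. (2024) replaced the offending sum over classes with a minimum over classes. Their main theorem states that the new surrogate is consistent for CE, OvA, and ASM. The difficulty is that the minimum rewards whichever class the model already prefers, even a wrong one. They handle it by fixing each class in turn, writing down the optimal model for each loss, and comparing the resulting risks. We know of no other proof of this theorem. Later work on underfitting in L2D (Liu et al., 2026; Montreuil et al., 2026) analyzes different surrogates, designed for multiple experts.

*Can consistency be proved without computing these optimal risks?* We show that it can. Our contributions are as follows:

- We prove the consistency theorem of Liu et al. (2024) by one argument for all three losses. A one-line identity replaces their comparison lemma. Consistency of the base losses is proved along the way and is not imported.
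- The argument uses only two properties of the base loss. It therefore gives a sufficient condition for other base losses, which Liu et al. (2024) left as future work.
- We prove both of their regret transfer bounds from a single convex combination, without Pinsker's inequality or a case analysis over types of error.

The tools are classical. The exchange of two scores is the rearrangement inequality (Hardy et al., 1952). Liu et al. (2024, Appendix D) themselves use it as a preliminary step in their regret analysis, and our observation is that it makes their comparison lemma unnecessary. The common formula is the log-partition form familiar from exponential families and Fenchel–Young losses (Wainwright and Jordan, 2008; Blondel et al., 2020). Our convex combination is a T-transform from majorization theory (Marshall et al., 2011), and deriving quadratic regret bounds from smoothness is a known technique (e.g., Nowak-Vila et al., 2019).

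## 2 Preliminaries

This section fixes the setting and describes the step of the existing proof that we remove.

### 2.1 The L2D Problem and the Label-Smoothing-Free Losses

**Problem Setup:** Let $(X,Y,M)\in\mathcal X\times[K]\times[K]$ be the input, the label, and the expert's prediction, where $K\ge2$. Let $c\in[0,1]$ be the consultation cost. We write $K+1$ for the action of deferring. A rule $f:\mathcal X\to[K+1]$ has target risk

$$R^\perp_{01}(f)=\mathbb E\Big[\mathbb I(f(X)\le K)\,\mathbb I(f(X)\ne Y)+\mathbb I(f(X)=K+1)\big(c+\mathbb I(M\ne Y)\big)\Big].$$

A scoring function $g:\mathcal X\to\mathbb R^{K+1}$ induces a rule $f_g(x)\in\operatorname{argmax}g(x)$. Throughout, argmax denotes the set of maximizing indices, ties may be broken in any measurable way, and risks are minimized over all measurable functions.

**Surrogate Losses:** For a base loss $\Psi$ and scores $u\in\mathbb R^{K+1}$, the surrogate of Liu et al. (2024) is

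$$\tilde\ell_\Psi(u,y,m)=\Psi(u,y)+c\,\mathbb I(m\ne y)\min_{i\in[K]}\Psi(u,i)+(1-c)\,\mathbb I(m=y)\,\Psi(u,K+1).\tag{1}$$

Its risk is $R^\perp_\Psi(g)=\mathbb E[\tilde\ell_\Psi(g(X),Y,M)]$. Table 1 lists the three base losses.

*Table 1: The base losses, with $S=\sum_{y\in[K]}e^{u_y}$ and $T=S-\max_{y\in[K]}e^{u_y}>0$.*

| Loss | $\Psi(u,y)$ for $y\in[K]$ | $\Psi(u,K+1)$ |
|---|---|---|
| CE | $-\log\frac{e^{u_y}}{S+e^{u_{K+1}}}$ | $-\log\frac{e^{u_{K+1}}}{S+e^{u_{K+1}}}$ |
| OvA | $\log(1+e^{-u_y})+\sum_{k\in[K+1]\setminus\{y\}}\log(1+e^{u_k})$ | $\log(1+e^{-u_{K+1}})-\log(1+e^{u_{K+1}})$ |
| ASM | $-\log\frac{e^{u_y}}{S}-\log\frac{T}{T+e^{u_{K+1}}}$ | $-\log\frac{e^{u_{K+1}}}{T}$ |

Each of these losses is *class-symmetric*: for $j,k\in[K]$, exchanging $u_j$ and $u_k$ exchanges $\Psi(u,j)$ and $\Psi(u,k)$ and leaves the other values of $\Psi(u,\cdot)$ unchanged.

### 2.2 Conditional Risks and the Existing Proof

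Fix an input $x$, and put

$$p_y=\Pr(Y=y\mid x),\qquad a=\Pr(M=Y\mid x),\qquad \epsilon=c(1-a),\qquad r=(p_1,\dots,p_K,\,a-c).$$

Action $k$ has conditional target risk $1-r_k$, so the Bayes optimal actions are those in $\operatorname{argmax}r$. The conditional surrogate risk is

$$C(u)=\sum_{y\in[K]}p_y\Psi(u,y)+\epsilon\min_{i\in[K]}\Psi(u,i)+(1-c)a\,\Psi(u,K+1).\tag{2}$$

For a weight vector $w$, let $L_w(u)=\sum_{k\in[K+1]}w_k\Psi(u,k)$. Since $(1-c)a=a-c+\epsilon$, we have

$$C(u)=\min_{i\in[K]}L_{w^i}(u),\qquad w^i=r+\epsilon(\mathbf e_i+\mathbf e_{K+1})\ge0,\tag{3}$$

where the $\mathbf e_k$ are the standard basis vectors.

Let $C^*=\inf_uC(u)$, and let each regret be the corresponding risk minus its infimum. The usual pointwise reduction (Appendix A) gives

$$\mathrm{Regret}^\perp_{01}(g)=\mathbb E\big[\max r-r_{f_g(X)}\big],\qquad \mathrm{Regret}^\perp_\Psi(g)=\mathbb E\big[C(g(X))-C^*\big],\tag{4}$$

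where $r$, $C$, and $C^*$ are taken at $x=X$.

The core of the existing proof (Liu et al., 2024, Appendix C) is a lemma stating that $\min_uL_{w^i}(u)$ is smallest exactly when $i$ is a most probable class. It is proved by substituting closed-form minimizers and estimating differences of entropies through the monotonicity of $t\log(1+1/t)$, with a separate and longer calculation for OvA. We use neither the lemma nor these calculations.

## 3 A Common Form of the Base Losses

In this section, we put the three losses in one form. Set $z=u$ for CE and OvA, and $z=u-(\log T)\,\mathbf e_{K+1}$ for ASM. The map $u\mapsto z$ is a bijection of $\mathbb R^{K+1}$, because $T$ depends only on the first $K$ coordinates. Define the smooth function $A$ by

$$e^{A(z)}=\begin{cases}\sum_{k\in[K+1]}e^{z_k}&\text{(CE)},\\[2pt] \prod_{k\in[K+1]}(1+e^{z_k})&\text{(OvA)},\\[2pt] (1+e^{z_{K+1}})\sum_{y\in[K]}e^{z_y}&\text{(ASM)}.\end{cases}\tag{5}$$

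Table 1 now reads $\Psi(u,y)=A(z)-z_y$ for $y\in[K]$ and $\Psi(u,K+1)=\kappa A(z)-z_{K+1}$, where $\kappa=1$ for CE and $\kappa=0$ otherwise. Hence

$$L_w(u)=\lambda_wA(z)-\langle w,z\rangle,\qquad \lambda_w=\sum_{y\in[K]}w_y+\kappa w_{K+1}.\tag{6}$$

**Lemma 1.** The vector $q=\nabla A(z)$ orders the $K$ classes as $u$ does, and $\operatorname{argmax}q=\operatorname{argmax}u$. Consequently, for each $i\in[K]$,

$$u\text{ minimizes }L_{w^i}\quad\Longrightarrow\quad\operatorname{argmax}u=\operatorname{argmax}w^i.\tag{7}$$

*Proof.* For CE, $q$ is the softmax of $u$. For OvA, it is the coordinatewise sigmoid of $u$. For ASM, $q_y=e^{u_y}/S$ for $y\in[K]$, and $q_k=e^{u_k}/(T+e^{u_k})$ both when $k$ is a top-scoring class and when $k=K+1$. These formulas give the first statement. If $u$ minimizes $L_{w^i}$, the gradient of (6) in $z$ vanishes. Thus $w^i=\lambda_{w^i}q$ with $\lambda_{w^i}\ge1$, which gives (7). ∎

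The ingredients of this lemma are known. The stationarity argument is the usual one for CE (Mozannar and Sontag, 2020). That ASM preserves maximizers is Proposition 1 of Cao et al. (2023), and the shifted score $u_{K+1}-\log T$ also appears in Montreuil et al. (2026).

## 4 Theoretical Results: Consistency and Regret Transfer

We first state the consistency theorem and then its two quantitative companions.

### 4.1 Consistency by Exchanging Two Scores

**Theorem 1** (Liu et al., 2024, Theorem 1). For each loss $\Psi$ in Table 1 and every distribution of $(X,Y,M)$, if $g^*$ minimizes $R^\perp_\Psi$, then $f_{g^*}$ minimizes $R^\perp_{01}$.

**Sketch of proof:** Exchanging two class scores changes only the first sum in (2). At a minimizer of $C$, the inner minimum is therefore attained at a most probable class $i$. The same scores then minimize $L_{w^i}$, and (7) identifies the decision. Appendix B gives the complete proof.

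The proof uses only (4), class symmetry, and (7). Theorem 1 thus extends to every continuous, nonnegative, class-symmetric base loss that satisfies (7).

### 4.2 Regret Transfer Bounds by a Convex Combination

A finite minimizer need not exist, for instance when some class has conditional probability zero. The next result applies to every scoring function, and hence to minimizing sequences.

**Theorem 2.** For each loss $\Psi$ in Table 1 and every $g$,

$$\mathrm{Regret}^\perp_{01}(g)\le2\sqrt{\mathrm{Regret}^\perp_\Psi(g)}.$$

Where the expert is imperfect, the classifier satisfies a linear bound. Let $h_g(x)\in\operatorname{argmax}_{y\in[K]}g_y(x)$ be its prediction.

**Corollary 1.** Let $c>0$ and $\beta<1$, and let $\mathcal X^\beta$ be a set of positive probability on which $a\le\beta$. For each loss in Table 1 and every $g$,

$$\mathbb E\Big[\max_{y\in[K]}p_y-p_{h_g(X)}\,\Big|\,X\in\mathcal X^\beta\Big]\le\frac{4}{c(1-\beta)}\,\mathbb E\big[C(g(X))-C^*\,\big|\,X\in\mathcal X^\beta\big].$$

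Both results are proved in Appendix C. They are Theorem 2 and Corollary 1 of Liu et al. (2024), with misprints in the left-hand sides corrected. The original statements leave the constants unspecified, and we have not optimized ours. The original proof of the corollary also needs $\epsilon>0$, and its longer calculation yields the smaller constant $1+1/(c(1-\beta))$.

## 5 Conclusion and Future Work

**Conclusion:** We proved the consistency of the label-smoothing-free L2D surrogates from class symmetry and a first-order condition. Symmetry removes the need to compare optimal risks, and the common form (6) treats CE, OvA, and ASM together. The same two ingredients give both regret transfer bounds.

**Future Work:** Our condition on the base loss is only sufficient. It remains to characterize the losses without class symmetry for which (1) is consistent.

## A Derivation of (4)

The first identity holds because the smallest index in $\operatorname{argmax}r$ defines a measurable rule.

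For the second, Table 1 gives $\Psi(u,y)\ge0$ and $\Psi(u,y)+\Psi(u,K+1)\ge0$ for $y\in[K]$. Hence $\tilde\ell_\Psi\ge0$ and $0\le C^*\le C(0)$, which is bounded in $x$. Since $C$ is continuous in $u$, the value $C^*$ is an infimum over $\mathbb Q^{K+1}$ and is measurable in $x$. Given $\eta>0$, let $g(x)$ be the first vector $u$ in a fixed enumeration of $\mathbb Q^{K+1}$ with $C(u)<C^*+\eta$. This $g$ is measurable, so $\inf_gR^\perp_\Psi(g)=\mathbb E[C^*]$. ∎

## B Proof of Theorem 1

By (4), $u=g^*(x)$ minimizes $C$ for almost every $x$. Fix such an $x$.

Choose $j\in[K]$ minimizing $\Psi(u,j)$ and $k\in[K]$ maximizing $p_k$. Let $u'$ be $u$ with coordinates $j$ and $k$ exchanged. By class symmetry, the last two terms of (2) are the same at $u$ and $u'$, so

$$0\ \ge\ C(u)-C(u')=(p_k-p_j)\big(\Psi(u,k)-\Psi(u,j)\big).$$

Both factors are nonnegative, so one of them is zero. Hence some $i\in\{j,k\}$ both maximizes $p_i$ and minimizes $\Psi(u,i)$ over $[K]$.

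Since $i$ attains the minimum in (2), equation (3) gives

$$L_{w^i}(u)=C(u)\le C(v)\le L_{w^i}(v)\qquad\text{for all }v\in\mathbb R^{K+1}.$$

By (7), the decision $d=f_{g^*}(x)$ maximizes $w^i$. Therefore

$$r_d+\epsilon\ \ge\ w^i_d\ \ge\ \max\{w^i_i,\,w^i_{K+1}\}=\max\{p_i,\,a-c\}+\epsilon=\max r+\epsilon .$$

So $d$ is Bayes optimal. ∎

## C Proof of Theorem 2 and Corollary 1

Fix $x$. Let $u=g(x)$, and let $z$ and $q=\nabla A(z)$ be as in Section 3. We first bound the cost of ranking two actions in the wrong order.

**Lemma 2.** Let $w$ be one of the vectors $w^i$, possibly with two class coordinates exchanged. Then $L_w\ge C^*$ everywhere. If $b,d\in[K+1]$ satisfy $w_b\ge w_d$ and $q_b\le q_d$, then

$$L_w(u)-C^*\ge\tfrac14(w_b-w_d)^2.$$

*Proof.* The first claim follows from (3) and class symmetry.

Expanding (5) gives $e^{A(z)}=\sum_{t\in V}e^{\langle t,z\rangle}$ for a set $V\subseteq\{0,1\}^{K+1}$. Let $\varphi(s)=A(z+s(\mathbf e_b-\mathbf e_d))$. Then $\varphi'(0)=q_b-q_d\le0$. Also, $\varphi''(s)$ is the variance of $t_b-t_d\in[-1,1]$ under the distribution on $V$ proportional to $e^{\langle t,z\rangle+s(t_b-t_d)}$, so $\varphi''\le1$. Thus $\varphi(s)-\varphi(0)\le s^2/2$ for $s\ge0$.

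We have $0<\lambda_w\le1+c(1-a)+(1-c)a\le2$. Evaluating (6) at $z+s(\mathbf e_b-\mathbf e_d)$ therefore gives

$$C^*\le L_w(u)+s^2-s(w_b-w_d).$$

Take $s=(w_b-w_d)/2$. ∎

Now let $j$ be any top-scoring class, let $k$ be a most probable class, and put $\Delta=p_k-p_j$. Since $\Psi(u,y)=A(z)-u_y$ on $[K]$, we have $C(u)=L_{w^j}(u)$.

Let $w=w^k$, and let $\bar w$ be $w$ with coordinates $j$ and $k$ exchanged. Put $\theta=\Delta/(\Delta+\epsilon)$, with $\theta=0$ if $\Delta=0$. Comparing coordinates $j$ and $k$ shows that

$$w^j=\theta w+(1-\theta)\bar w.\tag{8}$$

Because $L_w$ is linear in $w$,

$$C(u)-C^*=\theta\big(L_w(u)-C^*\big)+(1-\theta)\big(L_{\bar w}(u)-C^*\big).\tag{9}$$

*Proof of Theorem 2.* Let $d=f_g(x)$, and take $j=d$ if $d\in[K]$. Then $d\in\{j,K+1\}$, so $w^j_d=r_d+\epsilon$. By Lemma 1, $d$ maximizes $q$. Both $w$ and $\bar w$ have largest entry $\mu=\max r+\epsilon$.

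Apply Lemma 2 to each term of (9), with $b$ the position of that largest entry. Convexity of the square and (8) give

$$C(u)-C^*\ \ge\ \frac{\theta(\mu-w_d)^2+(1-\theta)(\mu-\bar w_d)^2}{4}\ \ge\ \frac{(\mu-w^j_d)^2}{4}=\frac{(\max r-r_d)^2}{4}.$$

Take expectations, and use (4) and Jensen's inequality. ∎

*Proof of Corollary 1.* Take $j=h_g(x)$. If $\Delta>0$, then $w_k-w_j=\Delta+\epsilon$, while $q_k\le q_j$ by Lemma 1. Drop the nonnegative second term of (9) and apply Lemma 2 to the first:

$$C(u)-C^*\ \ge\ \frac{\theta(\Delta+\epsilon)^2}{4}=\frac{\Delta(\Delta+\epsilon)}{4}\ \ge\ \frac{\epsilon\Delta}{4}.$$

This bound is trivial if $\Delta=0$. On $\mathcal X^\beta$ we have $\epsilon\ge c(1-\beta)$, and taking conditional expectations completes the proof. ∎
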